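\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cX{\mathcal{X}}
\def\bs{\boldsymbol}
\def\Reg{\mathrm{Reg}}
\newcommand{\EGD}{\texttt{Elastic-GD}}
\newcommand{\EONS}{\texttt{Elastic-ONS}}
\newcommand{\ADA}{\texttt{Ada-Elastic}}

\title{Optimal Online Estimation of Piecewise Polynomial Trends\\ with Constant Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study dynamic regret against comparators whose $k^{th}$ order Total Variation is at most $C_n$. For squared, strongly convex and exp-concave losses the optimal rate is $n^{\frac{1}{2k+3}}C_n^{\frac{2}{2k+3}}$, up to logarithmic factors. Linear filters such as exponential smoothing cannot attain it. The published policies that do attain it watch many time scales at once, so their memory grows with the horizon $n$. We show that \emph{constant memory suffices}, for every $k$. For strongly convex losses, \emph{one} gradient descent learner that stores $3(k+1)$ vectors attains the rate when $C_n$ is known. It uses one noisy gradient per round, works in any dimension, and loses no logarithmic factor. For exp-concave losses, one Online Newton Step learner attains the rate up to logarithmic factors. When $C_n=\Omega(1)$ is \emph{unknown}, a randomized policy with $2k+3$ learners attains the rate up to logarithmic factors on every fixed sequence of such losses. The common idea is to make each change of time scale pay for itself through negative regret.
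\end{abstract}

\section{Introduction}\label{sec:intro}

Exponential smoothing and its relatives are popular tools for following a trend because they keep a few numbers and update them in constant time. They are not locally adaptive, however. A fixed memory length is too long just after an abrupt change and too short during a quiet stretch. \citet{bw20} made this precise for the piecewise polynomial trends of trend filtering \citep{tib14}. On a unit ball of $k^{th}$ order Total Variation, every linear forecaster has cumulative squared error $\Omega(n^{1/(2k+2)})$, whereas their wavelet based policy \texttt{Ada-VAW} has error $\tilde O(n^{1/(2k+3)})$.

That policy stores up to $n$ observations and runs in time $O(n^2)$. Later work lowered the cost and covered adversarial losses by aggregating learners that live on a geometric grid of time scales. Both approaches watch all scales simultaneously, since the size of the next change is unknown. It is natural to suspect that local adaptivity requires this. In this paper we show that a recursion with a fixed number of state variables is enough for the minimax rate.

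We first fix notation. Vectors are in bold face, $\|\cdot\|$ is the Euclidean norm, and $\Pi$ is the projection onto a closed convex set $\cX\subseteq\R^d$. Throughout, $m=k+1$. For a sequence $\bs\theta_{1:n}$ in $\cX$ let
\[
\bs a_t=\sum_{i=0}^{m}(-1)^i\binom mi\bs\theta_{t-i}\quad(m<t\le n),\qquad
\|D^{k+1}\bs\theta_{1:n}\|_1=\sum_{t=m+1}^n\|\bs a_t\|,
\]
and put $\bs a_t=\bs 0$ for $t\le m$. The class $TV^k(C_n)$ consists of the sequences in $\cX$ with $n^k\|D^{k+1}\bs\theta_{1:n}\|_1\le C_n$. The symbol $\lesssim$ hides factors that depend only on $k$. The symbol $\tilde O$ also hides logarithms and fixed problem parameters. The game is shown in Figure~\ref{fig:proto}.

\begin{figure}[h!]
\centering
\fbox{\begin{minipage}{13cm}
\begin{enumerate}
\item The adversary fixes convex losses $f_1,\dots,f_n$ on $\cX$.
\item For $t=1,\dots,n$, the agent plays $\bs x_t\in\cX$ and then receives feedback about $f_t$.
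\item The dynamic regret against a sequence $\bs\theta_{1:n}$ in $\cX$ is
\[\Reg(\bs\theta_{1:n})=\sum_{t=1}^n\big(f_t(\bs x_t)-f_t(\bs\theta_t)\big).\]
\end{enumerate}
\end{minipage}}
\caption{Interaction protocol}\label{fig:proto}
\end{figure}

\noindent\textbf{Trend forecasting.}
In the problem of \citet{bw20}, the agent predicts $\theta_t\in[-B,B]$ and then sees $y_t=\theta_t+\epsilon_t$. This is the case $\cX=[-B,B]$ and $f_t(x)=(x-\theta_t)^2$, with noisy gradient $2(x_t-y_t)$. The regret is $\sum_t(x_t-\theta_t)^2$.

\noindent\textbf{Non-stationary optimization.}
General losses with noisy gradients give the feedback model of \citet{bgz15}. Our comparator need not minimize the losses, so the protocol also covers universal dynamic regret in online convex optimization \citep{zin03}.

\section{Summary of results}

\noindent\textbf{Assumptions.}
\begin{enumerate}
\item[(A1)] The order $k\ge0$ is fixed and known.
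\item[(A2)] The (sub)gradients satisfy $\|\nabla f_t(\bs x)\|\le G$ on $\cX$, for a known $G$.
\item[(A3)] For a known $H>0$ and all $\bs x,\bs u\in\cX$, we have $f_t(\bs u)\ge f_t(\bs x)+\langle\nabla f_t(\bs x),\bs u-\bs x\rangle+\frac H2\|\bs u-\bs x\|^2$.
\item[(A4)] The agent receives a vector $\bs g_t$. Conditionally on the past, $\E\bs g_t=\nabla f_t(\bs x_t)$ and $\E\|\bs g_t\|^2\le G^2$.
\end{enumerate}
Smoothness is not assumed. Section~\ref{sec:exp} replaces (A3) by exp-concavity. Section~\ref{sec:ada} assumes a known horizon and \emph{full information}, meaning that values and gradients of $f_t$ can be evaluated after round $t$. Trend forecasting always provides full information about the observed loss $(x-y_t)^2$.

\noindent\textbf{Our contributions.} Write $R_n=n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}$.
\begin{itemize}
\item For known $C_n$, the policy \EGD{} has regret $O(R_n+\log n)$, with no dependence on $d$ (Theorem~\ref{thm:main}). Its time and memory are within a factor depending on $k$ of those of stochastic gradient descent. It is thus optimal in regret, time and memory at once.
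\item For unknown $C_n$, the policy \ADA{} runs $p$ learners and has regret $\tilde O(R_n+n^{1/p})$ against all comparators simultaneously, with high probability (Theorem~\ref{thm:ada}). For $C_n=\Omega(1)$, the choice $p=2k+3$ is nearly optimal. For the usual path length this means three learners. In particular, the $TV^k$ guarantee of \texttt{Ada-VAW} can be had in $O(n)$ total time and $O(1)$ memory.
\item Both results extend to exp-concave losses, up to logarithmic and dimension factors (Theorem~\ref{thm:exp}). All decisions lie in $\cX$.
\end{itemize}

\noindent\textbf{Notes on key novelties.}
Our learner works at one time scale $\tau$. It moves one level down when the recent gradients add up to much more than $\sqrt\tau$, and one level up when they do not. After a large change it may descend many levels, but the costs of the successive descents form a geometric series. The main danger is that an adversary could force it to move up and down forever. We show that each descent yields a fixed amount of negative regret, unless the comparator spends variation. This pays for the ascent that follows.

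The same principle gives adaptivity. A few randomly scheduled learners look for intervals on which the main learner can be beaten. They find only a small fraction of these intervals. That fraction is enough to reveal that the main learner is too slow, and to pay for making it faster.

\section{Related Work}

\noindent\textbf{Forecasting bounded variation sequences.}
The rate $R_n$ comes from offline regression \citep{dj98}. It was attained online, up to logarithms, by \citet{bw19} for $k=0$ and by \citet{bw20} for all $k$. \citet{bzw21} and \citet{cg23} replaced wavelets by aggregation over dyadic intervals, which takes nearly linear time.

\noindent\textbf{Dynamic regret with curved losses.}
For adversarial strongly convex or exp-concave losses, nearly optimal rates are due to \citet{bw21,bw22} for $k=0$ and to \citet{bw23} for $k=1$. Properness and the dependence on $d$ were improved by \citet{zzs25}, \citet{zwzj26} and \citet{li26}. The most general result we know is that of \citet{wzz26}, who treat every order through interval regret against polynomial comparators. Standard algorithms for interval regret keep order $\log n$ learners \citep{hs09,dgs15}.

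The closest work on our question is \citet{lh22}. For $k=0$ they use $O(\varepsilon^{-1}\log\log n)$ learners and lose a factor of up to $n^\varepsilon$ in regret. The known guarantees for a single tuned learner are of order $\sqrt{nC_n}$ \citep{zin03,yl20}. Table~\ref{tab:rates} compares these results. The exponent in $R_n$ is already known, and our contribution is to attain it with resources that do not grow with $n$.

\begin{table}[h!]
\centering
\caption{\emph{Regret against $TV^k(C_n)$ for $C_n=\Omega(1)$. Here $k$ and $d$ are fixed, and ``curved'' means strongly convex or exp-concave.}}\label{tab:rates}
\medskip
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Policy}&\textbf{Losses}&\textbf{Regret}&\textbf{Stored numbers}&\textbf{Known $C_n$?}\\\hline
\texttt{Ada-VAW} \citep{bw20}&noisy squared&$\tilde O(R_n)$&$O(n)$&No\\\hline
Interval regret methods&curved&$\tilde O(R_n)$&$\mathrm{polylog}(n)$&No\\\hline
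\citet{lh22}, $k=0$&exp-concave&$\tilde O(n^\varepsilon R_n)$&$O(\varepsilon^{-1}\log\log n)$&No\\\hline
\EGD{} (\textbf{this paper})&strongly convex&$O(R_n)$&$O(1)$&Yes\\\hline
\EONS{} (\textbf{this paper})&exp-concave&$\tilde O(R_n)$&$O(1)$&Yes\\\hline
\ADA{} (\textbf{this paper}, randomized)&curved&$\tilde O(R_n)$&$O(1)$&No\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Adaptive gains.}
Adjusting a step size according to whether recent errors agree is an old idea \citep{kes58,tl67,szl13}. \citet{pdf20} use the distance travelled by the iterates as a diagnostic. Our rule belongs to this family. We know of no earlier minimax guarantee over $TV^k$ classes for such a rule.

\noindent\textbf{Borrowed tools.}
Growing epochs that restart from an average of the iterates come from \citet{hk14}. We handle constraints by the reduction of \citet{cut20}, whose use with curved losses was studied by \citet{ywzz24}. Summation by parts against bounded gradient sums appears in \citet{bw21}, where it is applied to the offline optimum. Random multi-scale tests are used for non-stationary bandits \citep{ago19,wl21}, and sampling of experts is used in learning with limited memory \citep{swxz22,pz23}.

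\section{Main results}
Complete proofs are in the appendix.

\subsection{Known limits}
We measure our policies against the following bounds.

\begin{proposition}[\citealp{bw20}, from \citealp{dj98}]\label{prop:lower}
Consider trend forecasting with Gaussian noise, with $B$ and the noise variance fixed. Every forecaster has worst case expected regret $\Omega(\min\{n,R_n\})$ over $TV^k(C_n)$. Every linear forecaster has worst case expected regret $\Omega(n^{1/(2k+2)})$ over $TV^k(1)$.
\end{proposition}

\subsection{Policy}\label{sec:policy}
Multiplying points by $H/G$ and losses by $H/G^2$ makes $G=H=1$. We describe the policy in these units, with the following notation.
\begin{itemize}
\item The constants are $b=32m$, $\mu=(12m)^{4m}$, $\nu=m\mu$ and $A=4m\sqrt\nu$.
\item Time is cut into bins. The current bin has a start $s$ and a \emph{scale} $\tau\in\{m,mb,mb^2,\dots\}$, and lasts at most $\tau$ rounds. Given a cap $\ell\ge1$, let $\bar\tau$ be the largest scale not exceeding $\max\{\ell,m\}$.
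\item A polynomial means a map $q:\R\to\R^d$ of degree at most $k$. Its \emph{coefficients} $\bs c=(\bs c_0,\dots,\bs c_k)$ and its Euclidean norm in the window $(s,\tau)$ are given by
\[
q(t)=\sum_{j=0}^k\bs c_ju_t^j,\qquad u_t=\frac{t-s}{\tau},\qquad \|q\|_{s,\tau}^2=\frac\tau\mu\|\bs c\|^2 .
\]
\item If $\bs z\in\cX$, then $\texttt{deflect}(\bs g,\bs z)=\bs g$. Otherwise $\texttt{deflect}(\bs g,\bs z)=\bs g-\min\{0,\langle\bs g,\bs n\rangle\}\bs n$, where $\bs n$ is the unit vector along $\bs z-\Pi\bs z$.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{14cm}
\EGD$(\ell)$: inputs - order $k$, cap $\ell\ge1$
\begin{enumerate}
\item Set $s=1$ and $\tau=m$. Let $q=q^0$ be a constant polynomial with value in $\cX$.
\item For $t=1,2,\dots$:
\begin{enumerate}
\item Play $\bs x_t=\Pi\, q(t)$ and receive $\bs g_t$.
\item Let $\hat{\bs g}_t=\bs g_t\min\{1,\sqrt\tau/\|\bs g_t\|\}$ and $\tilde{\bs g}_t=\texttt{deflect}(\hat{\bs g}_t,q(t))$.
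\item Update the coefficients of $q$ by $\bs c_j\leftarrow\bs c_j-(\mu/\tau)\,u_t^j\,\tilde{\bs g}_t$ for $j=0,\dots,k$.
\item \emph{Alarm.} If $\|q-q^0\|_{s,\tau}>A$, keep the polynomial $q$ and set $\tau\leftarrow\tau/b$.
\item \emph{Completion.} Otherwise, if $t=s+\tau-1$, replace $q$ by the least squares polynomial fit to $\bs x_s,\dots,\bs x_t$ and set $\tau\leftarrow\min\{b\tau,\bar\tau\}$.
\item After an alarm or a completion, start a new bin. Set $s\leftarrow t+1$, express $q$ in the new window, and set $q^0\leftarrow q$.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\end{center}

An update moves $q$ by at most $\sqrt\nu$ in the current norm. Hence no alarm occurs at scale $m$, and the policy is well defined. For $k=0$ and squared loss, the update within a bin is essentially exponential smoothing with gain proportional to $1/\tau$. The alarm rings when the forecast errors in the bin add up to a constant times $\sqrt\tau$.

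\subsection{Performance Guarantees}

\begin{theorem}\label{thm:main}
Assume (A1)--(A4). For every $n$, every $\ell\ge1$ and every fixed sequence $\bs\theta_{1:n}$ in $\cX$, \EGD$(\ell)$ satisfies
\[
\E\,\Reg(\bs\theta_{1:n})\lesssim\frac{G^2}{H}\Big(\frac n\ell+\log 2\ell\Big)+G\,\ell^{k+1/2}\,\|D^{k+1}\bs\theta_{1:n}\|_1 .
\]
With exact gradients the policy is deterministic, and the bound holds for all loss and comparator sequences. If $\ell$ is the point of $[1,n]$ nearest to $n(nC_n^2H^2/G^2)^{-1/(2k+3)}$, then on $TV^k(C_n)$
\[
\E\,\Reg(\bs\theta_{1:n})\lesssim G^{\frac{4k+4}{2k+3}}H^{-\frac{2k+1}{2k+3}}\,n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}+\frac{G^2}{H}\log 2n .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The proof in Appendix~\ref{app:main} has three steps.
\begin{enumerate}
\item As a potential we take a Huber function of the distance from $q$ to the local polynomial of the comparator. The Huber function is Lipschitz and the gradient sums within a bin are bounded. Hence the variation of the comparator enters linearly, with weight $\tau^{k+1/2}$.
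\item At a completion, strong convexity pays for the new potential. At an alarm, $q$ has travelled a distance $A$, so it was far from the comparator at one end of the bin. Shrinking the window then releases $A^2/4$ units of potential.
\item Below the cap, completions outnumber alarms by at most $\log\ell$. The alarms therefore pay for all but $O(\log2\ell)$ of the bins below the cap.\qedhere
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:time}
\EGD{} can be run with $3(k+1)$ vectors and $O(k+1)$ scalars kept between rounds. Each round takes one projection and $O(m^2d+m^3)$ arithmetic operations.
\end{proposition}

\subsection{Adapting to the unknown radius}\label{sec:ada}
Running one copy of the policy for each dyadic cap would bring back $\log n$ learners. We give a general reduction that avoids this. Let $\Lambda=\lceil\log_2n\rceil+1$.

\begin{definition}\label{def:tunable}
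A family of deterministic policies $\cA(\ell)$, $\ell\ge1$, is \emph{$(\Gamma_1,\Gamma_2)$-tunable} for $f_1,\dots,f_n$ if the following hold. Each $e^{-f_t/\Gamma_1}$ is concave on $\cX$, and each $f_t$ varies by at most $\Gamma_1$ on $\cX$. For every $\ell\in[1,n]$ and every interval $I$ of rounds, a fresh copy of $\cA(\ell)$ run on $I$ has regret at most
\[
\Gamma_1\big(|I|/\ell+\Lambda\big)+\Gamma_2\,\ell^{k+1/2}\|D^{k+1}\bs\theta_I\|_1
\]
against every sequence $\bs\theta_I$ in $\cX$.
\end{definition}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:sc}, \EGD{} with exact gradients is tunable with $\Gamma_1\asymp G^2/H$ and $\Gamma_2\asymp G$.

\begin{center}
\fbox{\begin{minipage}{14cm}
\ADA{}: inputs - tunable family $\cA$, constant $\Gamma_1$, horizon $n$, number of learners $p$

\smallskip
Let $\omega=\lceil(\log_2n)/p\rceil$ and $K=2^\omega$. Proceed in phases with targets $M=1,2,4,\dots$. Within a phase, time is counted from the start of the phase.
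\begin{enumerate}
\item The \emph{leader} is a fresh copy of $\cA(\max\{1,n/(M\Lambda)\})$.
\item \emph{Scout} $i\in\{1,\dots,p-1\}$ cuts time into frames of length $K^i$. At the start of each frame it draws an integer $j$ uniformly from $((i-1)\omega,i\omega]$. It cuts the frame into blocks of length $2^j$ and runs a fresh copy of $\cA(2^j)$ on each block.
\item A scout scores a \emph{win} when it finishes a block on which its loss is smaller than the leader's by at least $16\Gamma_1\Lambda$. The phase ends as soon as some scout has $M$ wins in it.
\end{enumerate}
Over all $n$ rounds, play the Fixed Share average (Lemma~\ref{lem:share}) of the leader and the scouts, computed with the losses $f_t/\Gamma_1$.
\end{minipage}}
\end{center}

The policy stores $p$ copies of $\cA$ and $O(p)$ further numbers.

\begin{theorem}\label{thm:ada}
Fix the losses in advance. Let $\cA$ be $(\Gamma_1,\Gamma_2)$-tunable, let $2\le p\le n$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $C_n\ge0$ and all $\bs\theta_{1:n}\in TV^k(C_n)$, \ADA{} satisfies
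\[
\Reg(\bs\theta_{1:n})\lesssim\Gamma_1^{\frac{2k+1}{2k+3}}\Gamma_2^{\frac2{2k+3}}\,n^{\frac1{2k+3}}C_n^{\frac2{2k+3}}\,\Lambda^2+\Gamma_1\,n^{1/p}\Lambda^4\log(\Lambda/\delta).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The proof in Appendix~\ref{app:ada} splits the phases in two groups.
\begin{enumerate}
\item In early phases the leader's cap is too large for the comparator. If the leader has large regret, then many dyadic blocks would give a win. A frame holds at most $K$ blocks, so the scouts cannot miss too many of them, and the phase ends.
\item In later phases the cap is small enough, and the leader's regret is $O(\Gamma_1M\Lambda)$. The wins that ended the previous phases have already earned this amount.\qedhere
\end{enumerate}
\end{proof}

\begin{corollary}\label{cor:forecast}
Consider trend forecasting with $\theta_{1:n}\in TV^k(C_n)$.
\begin{enumerate}
\item[(a)] If the noise is a martingale difference sequence with conditional variance at most $\sigma^2$, then tuned \EGD{} satisfies
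\[\E\sum_t(x_t-\theta_t)^2\lesssim(B^2+\sigma^2)^{\frac{2k+2}{2k+3}}R_n+(B^2+\sigma^2)\log2n.\]
\item[(b)] If the noise is independent and $\sigma^2$-subgaussian and $C_n=\Omega(1)$, then \ADA{} with $p=2k+3$ satisfies $\sum_t(x_t-\theta_t)^2=\tilde O(R_n)$ with probability at least $1-3\delta$, without knowing $C_n$.
\end{enumerate}
Both policies use $O(1)$ memory and $O(1)$ operations per round.
\end{corollary}

\begin{remark}[Optimality and scope]
For fixed $B$ and $\sigma$, $C_n=\Omega(1)$ and $R_n\le n$, part (a) matches Proposition~\ref{prop:lower} up to a constant. Part (b) has the assumptions of \citet{bw20} and recovers their main guarantee. It does not recover their $\tilde O(J_n)$ bound for sequences with $J_n$ polynomial pieces. We count memory in real numbers. Each is a coefficient, a running sum, a weight or a counter, so nothing is encoded in digits. We do not analyze rounding, and our constants are chosen to keep the proofs short.
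\end{remark}

\section{Extensions}

\subsection{Exp-concave losses}\label{sec:exp}
Suppose now that $\cX$ has diameter at most $\Delta$, that each $f_t$ is differentiable with $e^{-\alpha f_t}$ concave, and that $\bs g_t=\nabla f_t(\bs x_t)$. This covers linear and logistic regression with drifting coefficients. Such losses are curved only along the gradient, so a completed bin no longer locates the comparator. We therefore start Online Newton Step (ONS) afresh in each bin. To pay for the restarts, we add a small bet on the current gradient sum.

Let $\varepsilon_k=(32m)^{-2m}$ and $\gamma=\min\{\alpha/4,\varepsilon_k/(G\Delta)\}$. Translate $\cX$ to contain $\bs0$, multiply points by $\gamma G$, and multiply losses by $\gamma$. Then gradients have norm at most $1$ and $\cX$ has diameter at most $\varepsilon_k$. Put
\[
\kappa=3md\lceil\log2\ell\rceil,\qquad\tau_0=128\kappa,\qquad\cC=\{\bs c\in\R^{md}:\|\bs c\|\le1/(8\sqrt m)\}.
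\]
The scales are now $\tau_0,2\tau_0,4\tau_0,\dots$, and $\bar\tau$ is the largest one not exceeding $\max\{\ell,\tau_0\}$.

\begin{center}
\fbox{\begin{minipage}{14cm}
\EONS$(\ell)$: start at scale $\tau_0$. A bin ends at an alarm, after which $\tau\leftarrow\tau/2$. If there is no alarm, it is completed after $\tau$ rounds, after which $\tau\leftarrow\min\{2\tau,\bar\tau\}$.

\smallskip
In a bin of scale $\tau_0$, play $\bs0$ and raise no alarm. In any other bin, set $\bs w_s=\bs0$ and start a fresh ONS on $\cC$ (Lemma~\ref{lem:ons}), with iterates $\bs c^{t}$. In round $t$:
\begin{enumerate}
\item Let $\bs z_t$ be the value at $t$ of the polynomial with coefficients $\bs c^{t}-\bs w_t/(8m\tau)$. Play $\bs x_t=\Pi\bs z_t$.
\item Let $\tilde{\bs g}_t=\texttt{deflect}(\bs g_t,\bs z_t)$ and $\bs\psi_t=(u_t^j\tilde{\bs g}_t)_{j=0}^k$. Give $\bs\psi_t$ to ONS and set $\bs w_{t+1}=\bs w_t+\bs\psi_t$.
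\item Let $L(\bs c)=\sum_{i=s}^t\langle\bs\psi_i,\bs c^i-\bs c\rangle$ and $Y(\bs c)=\big(\sum_{i=s}^t\langle\bs\psi_i,\bs c^i-\bs c\rangle^2\big)^{1/2}$. Raise an alarm if
\[
\text{(i)}\ \ \|\bs w_{t+1}\|^2>128m\kappa\tau\qquad\text{or}\qquad\text{(ii)}\ \ \max_{\bs c\in\cC}\big\{L(\bs c)-\tfrac14Y(\bs c)^2\big\}<-7\kappa .
\]
\end{enumerate}
\end{minipage}}
\end{center}

Alarm (i) says that the bet has paid off. Alarm (ii) says that ONS is well ahead of every polynomial in $\cC$. The function $L$ is affine and $Y^2$ is quadratic, so the policy stores $O(m^2d^2)$ numbers. Each round needs one projection onto $\cX$ and two convex quadratic programs over the ball $\cC$.

\begin{theorem}\label{thm:exp}
For all such losses, all $\ell\ge1$ and all sequences $\bs\theta_{1:n}$ in $\cX$, \EONS$(\ell)$ satisfies
\[
\Reg(\bs\theta_{1:n})\lesssim\Big(\frac1\alpha+G\Delta\Big)d\log(2\ell)\Big(\frac n\ell+\log2\ell\Big)+G\sqrt{d\log2\ell}\;\ell^{k+1/2}\|D^{k+1}\bs\theta_{1:n}\|_1 .
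\]
\end{theorem}

Tuning $\ell$ gives regret $\tilde O(d^{\frac{2k+2}{2k+3}}R_n+d)$. The family is also tunable in the sense of Definition~\ref{def:tunable}, with $\Gamma_1\asymp(1/\alpha+G\Delta)d\Lambda$ and $\Gamma_2\asymp G\sqrt{d\Lambda}$. So Theorem~\ref{thm:ada} gives $\tilde O(d^{\frac{2k+2}{2k+3}}R_n+dn^{1/p})$ for unknown $C_n$ with $p$ learners. We do not claim that the power of $d$ is optimal.

\subsection{Sobolev and H\"older classes, and unknown order}
A scalar sequence with $n^k\|D^{k+1}\theta_{1:n}\|_2\le C_n/\sqrt n$, or with $n^k\|D^{k+1}\theta_{1:n}\|_\infty\le C_n/n$, lies in $TV^k(C_n)$. Our bounds therefore cover the discrete Sobolev and H\"older classes of \citet{bw20} at the same rate $R_n$. If only an upper bound $k_0$ on the order is known, one can run a policy for each $k\le k_0$ and mix them by exponential weights. For $\alpha$-exp-concave losses this adds $\alpha^{-1}\log(k_0+1)$ to the regret, and the memory stays independent of $n$.

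\section{Conclusion}
The minimax dynamic regret over $TV^k$ classes does not require a growing number of time scales. One learner that moves between scales suffices when the radius is known, and $2k+3$ learners suffice when it is not. Our adaptive policy is randomized, needs losses that do not react to its play, and loses logarithmic factors. Whether these three restrictions can be removed with constant memory remains open.

\begin{thebibliography}{99}\small
\bibitem[Auer et~al.(2019)]{ago19} P.~Auer, P.~Gajane and R.~Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem[Baby and Wang(2019)]{bw19} D.~Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. \emph{NeurIPS}, 2019.
\bibitem[Baby and Wang(2020)]{bw20} D.~Baby and Y.-X. Wang. Adaptive online estimation of piecewise polynomial trends. \emph{NeurIPS}, 2020.
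\bibitem[Baby and Wang(2021)]{bw21} D.~Baby and Y.-X. Wang. Optimal dynamic regret in exp-concave online learning. \emph{COLT}, 2021.
\bibitem[Baby and Wang(2022)]{bw22} D.~Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. \emph{AISTATS}, 2022.
\bibitem[Baby and Wang(2023)]{bw23} D.~Baby and Y.-X. Wang. Second order path variationals in non-stationary online learning. \emph{AISTATS}, 2023.
\bibitem[Baby et~al.(2021)]{bzw21} D.~Baby, X.~Zhao and Y.-X. Wang. An optimal reduction of TV-denoising to adaptive online learning. \emph{AISTATS}, 2021.
\bibitem[Besbes et~al.(2015)]{bgz15} O.~Besbes, Y.~Gur and A.~Zeevi. Non-stationary stochastic optimization. \emph{Operations Research}, 63, 2015.
\bibitem[Chatterjee and Goswami(2023)]{cg23} S.~Chatterjee and S.~Goswami. Spatially adaptive online prediction of piecewise regular functions. \emph{ALT}, 2023.
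\bibitem[Cutkosky(2020)]{cut20} A.~Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. \emph{ICML}, 2020.
\bibitem[Daniely et~al.(2015)]{dgs15} A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
\bibitem[Donoho and Johnstone(1998)]{dj98} D.~Donoho and I.~Johnstone. Minimax estimation via wavelet shrinkage. \emph{Annals of Statistics}, 26, 1998.
\bibitem[Hazan et~al.(2007)]{hak07} E.~Hazan, A.~Agarwal and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69, 2007.
\bibitem[Hazan and Kale(2014)]{hk14} E.~Hazan and S.~Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. \emph{JMLR}, 15, 2014.
\bibitem[Hazan and Seshadhri(2009)]{hs09} E.~Hazan and C.~Seshadhri. Efficient learning algorithms for changing environments. \emph{ICML}, 2009.
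\bibitem[Herbster and Warmuth(1998)]{hw98} M.~Herbster and M.~Warmuth. Tracking the best expert. \emph{Machine Learning}, 32, 1998.
\bibitem[Kesten(1958)]{kes58} H.~Kesten. Accelerated stochastic approximation. \emph{Annals of Mathematical Statistics}, 29, 1958.
\bibitem[Li et~al.(2026)]{li26} Y.~Li, W.~Wu, H.~Zhang, Q.~Wang, C.~Zhang, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.
\bibitem[Lu and Hazan(2022)]{lh22} Z.~Lu and E.~Hazan. On the computational efficiency of adaptive and dynamic regret minimization. arXiv preprint, 2022.
\bibitem[Peng and Zhang(2023)]{pz23} B.~Peng and F.~Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.
\bibitem[Pesme et~al.(2020)]{pdf20} S.~Pesme, A.~Dieuleveut and N.~Flammarion. On convergence-diagnostic based step sizes for stochastic gradient descent. \emph{ICML}, 2020.
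\bibitem[Schaul et~al.(2013)]{szl13} T.~Schaul, S.~Zhang and Y.~LeCun. No more pesky learning rates. \emph{ICML}, 2013.
\bibitem[Srinivas et~al.(2022)]{swxz22} V.~Srinivas, D.~Woodruff, Z.~Xu and S.~Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.
\bibitem[Tibshirani(2014)]{tib14} R.~J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. \emph{Annals of Statistics}, 42, 2014.
\bibitem[Trigg and Leach(1967)]{tl67} D.~Trigg and A.~Leach. Exponential smoothing with an adaptive response rate. \emph{Operational Research Quarterly}, 18, 1967.
\bibitem[Wang et~al.(2026)]{wzz26} Y.-H. Wang, P.~Zhao and Z.-H. Zhou. On the relation between interval regret and dynamic regret. arXiv:2609.34423, 2026.
\bibitem[Wei and Luo(2021)]{wl21} C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
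\bibitem[Yang et~al.(2024)]{ywzz24} W.~Yang, Y.~Wang, P.~Zhao and L.~Zhang. Universal online convex optimization with 1 projection per round. \emph{NeurIPS}, 2024.
\bibitem[Yuan and Lamperski(2020)]{yl20} J.~Yuan and A.~Lamperski. Trading-off static and dynamic regret in online least-squares and beyond. \emph{AAAI}, 2020.
\bibitem[Zhang et~al.(2025)]{zzs25} Y.-J. Zhang, P.~Zhao and M.~Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. \emph{ICML}, 2025.
\bibitem[Zhang et~al.(2026)]{zwzj26} Y.-J. Zhang, Y.-X. Wang, P.~Zhao and K.~Jamieson. Universal dynamic portfolios. arXiv:2609.34643, 2026.
\bibitem[Zinkevich(2003)]{zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Background}
We collect four standard facts in the form in which we use them.

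\begin{lemma}[\citealp{cut20}]\label{lem:deflect}
Let $\bs x=\Pi\bs z$ and $\tilde{\bs g}=\texttt{deflect}(\bs g,\bs z)$. Then $\|\tilde{\bs g}\|\le\|\bs g\|$, and $\langle\bs g,\bs x-\bs\theta\rangle\le\langle\tilde{\bs g},\bs z-\bs\theta\rangle$ for all $\bs\theta\in\cX$.
\end{lemma}
\begin{proof}
Assume $\bs z\notin\cX$. The vector $\tilde{\bs g}$ is either $\bs g$ or an orthogonal projection of it. Since $\langle\bs n,\bs x-\bs\theta\rangle\ge0$, we have $\langle\bs g,\bs x-\bs\theta\rangle\le\langle\tilde{\bs g},\bs x-\bs\theta\rangle$. Finally, $\langle\tilde{\bs g},\bs z-\bs x\rangle\ge0$.
\end{proof}

\begin{lemma}\label{lem:sc}
Under (A2) and (A3), $\cX$ has diameter at most $2G/H$, each $f_t$ varies by at most $2G^2/H$, and $e^{-Hf_t/(4G^2)}$ is concave.
\end{lemma}
\begin{proof}
Take $G=H=1$. Adding (A3) at $\bs x$ and at $\bs u$ gives $\|\bs u-\bs x\|^2\le2\|\bs u-\bs x\|$, which proves the first two claims. Put $y=\langle\nabla f_t(\bs x),\bs u-\bs x\rangle/4$, so that $|y|\le1/2$. Then (A3) gives $e^{-(f_t(\bs u)-f_t(\bs x))/4}\le e^{-y-y^2}\le1-y$. Thus $e^{-f_t/4}$ has an affine majorant touching it at each point.
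\end{proof}

\begin{lemma}[Fixed Share; \citealp{hw98}]\label{lem:share}
Let each $e^{-f_t}$ be concave, and start from uniform weights on $p$ learners. In each round play the weighted average of their points. Then multiply each weight by $e^{-\mathrm{loss}}$, normalize, and mix in the uniform distribution with proportion $1/n$. The total loss exceeds that of any sequence of learners with $J$ switches by at most $(J+1)\log(np)+1$.
\end{lemma}

\begin{lemma}[ONS; \citealp{hak07}]\label{lem:ons}
In a bin of \EONS{} of scale larger than $\tau_0$, let $\bs c^s=\bs0$ and $\bs\Sigma_t=\bs I+\sum_{i=s}^t\bs\psi_i\bs\psi_i^T$. Let $\bs c^{t+1}$ be the projection of $\bs c^t-4\bs\Sigma_t^{-1}\bs\psi_t$ onto $\cC$ in the norm of $\bs\Sigma_t$. Then $L(\bs c)\le\kappa+Y(\bs c)^2/8$ for all $\bs c\in\cC$.
\end{lemma}
\begin{proof}
We have $\|\bs c^{t+1}-\bs c\|_{\bs\Sigma_t}^2\le\|\bs c^t-\bs c\|_{\bs\Sigma_t}^2-8\langle\bs\psi_t,\bs c^t-\bs c\rangle+16\bs\psi_t^T\bs\Sigma_t^{-1}\bs\psi_t$. Summing gives $8L(\bs c)\le\|\bs c\|^2+Y(\bs c)^2+16\log\det\bs\Sigma_t$. The bin has at most $\ell$ rounds and $\|\bs\psi_i\|^2\le m$, so $\log\det\bs\Sigma_t\le md\log2\ell$.
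\end{proof}

\section{Analysis of \EGD}\label{app:main}
We work with $G=H=1$. We may assume $n\ge m$, since each round costs at most $2$. The comparator is represented by polynomials. For $t\ge m$, let $U_t$ interpolate $\bs\theta$ at times $t-k,\dots,t$. For $0\le t<m$, let $U_t=U_m$. Then $U_t(t)=\bs\theta_t$ for all $t\ge1$. The elementary facts about polynomials that we need are proved in Appendix~\ref{app:tech}.

\subsection{Bounding the regret within a bin}
Consider bin $i$, with rounds $s,\dots,e$ and scale $\tau$. Norms and inner products of polynomials refer to its window. Let $q_t$ be the polynomial used in round $t$. Let $q_{e+1}$ be the result of the last update, before any refitting. Define
\[
r_i=\|q_s-U_{s-1}\|,\qquad Q_i=\sum_{t=s}^e\|\bs x_t-\bs\theta_t\|^2,\qquad N_i=\frac\nu\tau\sum_{t=s}^e\|\bs g_t\|^2,\qquad v_i=2^k\tau^{k+1/2}\sum_{t=s}^e\|\bs a_t\|.
\]
If $i$ is the last bin, set $r_{i+1}=0$. Lemma~\ref{lem:comp} gives
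\begin{equation}\label{eq:v}
\sum_{j=s}^e\|U_j-U_{j-1}\|\le v_i,\qquad\Big(\sum_{t=s}^e\|\bs\theta_t-U_e(t)\|^2\Big)^{1/2}\le v_i .
\end{equation}
For $x\ge0$ let $h(x)=x^2-(x-4A)_+^2$. This Huber function is convex, nondecreasing and $8A$-Lipschitz. It satisfies $8A(x-4A)_+\le h(x)\le x^2$.

\begin{lemma}[\textbf{alarms pay}]\label{lem:bin}
On every sample path,
\[
\sum_{t=s}^e2\langle\hat{\bs g}_t,\bs x_t-\bs\theta_t\rangle-\frac{Q_i}2\le2h(r_i)-2h(r_{i+1})+N_i+26Av_i-\frac{A^2}4\mathbf 1\{\text{bin $i$ ends in an alarm}\}.
\]
\end{lemma}
\begin{proof}
Call the left side $T$, and put $\xi_t=q_t-q_{t+1}$. The update rule gives $\langle\xi_t,q\rangle=\langle\tilde{\bs g}_t,q(t)\rangle$ for every polynomial $q$. It also gives $\|\xi_t\|^2\le\nu\|\tilde{\bs g}_t\|^2/\tau\le\nu$. No alarm rang before round $e$, so
\begin{equation}\label{eq:near}
\|q_j-q_s\|\le A\quad(s\le j\le e),\qquad\|q_{e+1}-q_s\|\le2A .
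\end{equation}
By Lemma~\ref{lem:deflect},
\[
\sum_{t=s}^e2\langle\hat{\bs g}_t,\bs x_t-\bs\theta_t\rangle\le\sum_{t=s}^e2\langle\xi_t,q_t-U_e\rangle+\sum_{t=s}^e2\langle\xi_t,U_e-U_t\rangle .
\]
Let $r'=\|q_s-U_e\|$ and $r''=\|q_{e+1}-U_e\|$. The first sum on the right telescopes to $r'^2-r''^2+\sum_t\|\xi_t\|^2$. Summation by parts turns the second into $2\sum_{j=s+1}^e\langle q_s-q_j,U_j-U_{j-1}\rangle$. By \eqref{eq:v} and \eqref{eq:near}, this is at most $2Av_i$.

Since $|r'-r''|\le2A$, convexity gives
\[
(r'-4A)_+^2-(r''-4A)_+^2\le4A(r'-4A)_+\le h(r')/2 .
\]
Therefore
\begin{equation}\label{eq:T}
T\le\tfrac32h(r')-h(r'')+N_i+2Av_i-Q_i/2 .
\end{equation}

\emph{Suppose that the bin ends in an alarm.} Lemma~\ref{lem:poly}(ii) gives $r_{i+1}\le r''/4$, so $2h(r_{i+1})\le h(r'')/2$ by convexity. Also $r'+r''\ge\|q_{e+1}-q_s\|>A$, so $\frac12(h(r')+h(r''))\ge h(A/2)=A^2/4$. With \eqref{eq:T} this yields
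\[
T+2h(r_{i+1})\le2h(r')+N_i+2Av_i-A^2/4 .
\]

\emph{Suppose that the bin is completed.} Let $\bar q$ be the least squares fit. Then $\bar q-U_e$ is the least squares fit to the points $\bs x_t-U_e(t)$. By \eqref{eq:v}, its values on the bin have Euclidean norm at most $\sqrt{Q_i}+v_i$. Lemma~\ref{lem:poly}(iii) gives $r_{i+1}\le(\sqrt{Q_i}+v_i)/2$, and hence $2h(r_{i+1})\le Q_i/2+8Av_i$. With \eqref{eq:T} this yields
\[
T+2h(r_{i+1})\le2h(r')+N_i+10Av_i .
\]
The same inequality holds for an unfinished last bin, where $r_{i+1}=0$.

In all cases $r'\le r_i+v_i$ by \eqref{eq:v}, so $2h(r')\le2h(r_i)+16Av_i$. The lemma follows.
\end{proof}

\subsection{Bounding the total regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau_t$ be the scale in round $t$, which is determined by the past. Let $Z$ be the number of alarms. An alarm lowers the scale by one level, and a completion below $\bar\tau$ raises it by one level. So there are at most $Z+\log\ell$ completions below $\bar\tau$. Each bin contributes at most $1$ to $\sum_t1/\tau_t$, and $\bar\tau\ge\ell/b$. Hence
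\begin{equation}\label{eq:count}
\sum_{t=1}^n\frac1{\tau_t}\le\frac{bn}\ell+2Z+\log\ell+1 .
\end{equation}

Clipping changes the gradient by $\|\bs g_t-\hat{\bs g}_t\|\le\|\bs g_t\|^2/\sqrt{\tau_t}$. By (A4), the conditional mean of $2\langle\bs g_t-\hat{\bs g}_t,\bs x_t-\bs\theta_t\rangle$ is at most
\[
2\|\bs x_t-\bs\theta_t\|/\sqrt{\tau_t}\le\tfrac12\|\bs x_t-\bs\theta_t\|^2+2/\tau_t .
\]
Together with (A3), this gives
\[
2\,\E\,\Reg(\bs\theta_{1:n})\le\E\sum_{t=1}^n\Big(2\langle\hat{\bs g}_t,\bs x_t-\bs\theta_t\rangle-\tfrac12\|\bs x_t-\bs\theta_t\|^2+\frac2{\tau_t}\Big).
\]
Now sum Lemma~\ref{lem:bin} over the bins. Lemmas~\ref{lem:sc} and~\ref{lem:poly}(iii) give $h(r_1)\le m$, and (A4) gives $\E\sum_iN_i\le\nu\,\E\sum_t1/\tau_t$. Using \eqref{eq:count} and $\nu+2\le2\nu$, we obtain
\[
2\,\E\,\Reg(\bs\theta_{1:n})\le2m+2\nu\Big(\frac{bn}\ell+\log\ell+1\Big)+\Big(4\nu-\frac{A^2}4\Big)\E Z+26A\,2^k(m\ell)^{k+1/2}\|D^{k+1}\bs\theta_{1:n}\|_1 .
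\]
Since $A^2/4=4m^2\nu$, the coefficient of $\E Z$ is at most zero. Undoing the scaling proves the first bound. With exact gradients nothing is random.

For the second bound, put $\rho=(nC_n^2)^{1/(2k+3)}$ in the scaled units. If $1\le\rho\le n$, then $\ell=n/\rho$ makes both $n/\ell$ and $\ell^{k+1/2}C_n/n^k$ equal to $\rho$. If $\rho<1$, then $\ell=n$ makes both at most $1$. If $\rho>n$, the trivial bound $2n$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Store the coefficients of $q$ and $q^0$, the scale, and the age of the bin. For the least squares fit, store the sums $\sum_tu_t^j\bs x_t$ for $j\le k$ and $\sum_tu_t^j$ for $j\le2k$ over the current bin. An update costs $O(md)$ operations. A refit or a change of window costs $O(m^2d+m^3)$.
\end{proof}

\section{Analysis of \ADA}\label{app:ada}
Divide the losses by $\Gamma_1$. For a comparator and an interval $I$ of rounds, write
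\[
W_I=\frac{\Gamma_2}{\Gamma_1}\|D^{k+1}\bs\theta_I\|_1,\qquad W=W_{[1,n]},\qquad\rho=(n^{k+1/2}W)^{\frac2{2k+3}} .
\]
We must bound the regret by a constant times $\rho\Lambda^2+K\Lambda^4\zeta$, where $\zeta=\log(\Lambda^2/\delta)\ge1$ and $n^{1/p}\le K\le2n^{1/p}$. A finished phase with target $M$ lasts at least $2M$ rounds, so there are at most $\Lambda$ phases.

Dyadic blocks are always aligned with the start of their phase. Call a dyadic block $I$ with $2\le|I|\le K^{p-1}$ \emph{winning} if a fresh copy of $\cA(|I|)$ on $I$ has loss smaller than the leader's by at least $16\Lambda$. It need not have been visited by a scout. This notion does not involve the comparator.

\begin{lemma}[\textbf{few winning blocks}]\label{lem:wins}
With probability at least $1-\delta$, every phase with target $M$ contains at most $\omega(2M+9K\zeta)$ winning blocks of each length.
\end{lemma}
\begin{proof}
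Condition on the history up to the start of a phase, and imagine that the phase is continued until round $n$. The losses are fixed and $\cA$ is deterministic. So the winning blocks of the imagined phase are fixed, and do not depend on the scouts' draws. The real phase agrees with the imagined one until it ends.

Fix a length $2^j$ and the scout that can draw it. Let $X_f\in[0,K]$ be the number of winning blocks of this length in frame $f$. The scout draws $j$ with probability $1/\omega$, independently in each frame, and then scores $X_f$ wins. Let $f^*$ be the first frame with $\sum_{f\le f^*}X_f\ge\omega(2M+8K\zeta)$. If there is none, the claim for this length holds.

Otherwise, the number of wins of this length up to frame $f^*$ is a sum of independent variables in $[0,K]$. Its mean is at least $2M+8K\zeta$. By the Chernoff bound, it is at least half its mean with probability at least $1-e^{-\zeta}$. In that case the phase ends by the end of frame $f^*$. It then contains at most $\omega(2M+8K\zeta)+K$ winning blocks of this length. Take a union bound over at most $\Lambda$ lengths and $\Lambda$ phases.
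\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ada}]
Work on the event of Lemma~\ref{lem:wins} and fix any comparator. Call $S=M\Lambda$ the \emph{level} of a phase. Let $S_*$ be the level of the last phase. The levels of all earlier phases add up to $S_*-\Lambda$.

\emph{Step 1: the gain from wins.} Consider the sequence of learners that follows the leader, with one exception. In each phase before the last, it follows a scout that ended the phase on that scout's $M$ wins. These blocks are disjoint. Each gains at least $16\Lambda$ and needs at most two switches. Since $\log(np)\le2\Lambda$, Lemma~\ref{lem:share} gives
\begin{equation}\label{eq:profit}
\Reg(\bs\theta_{1:n})\le(\text{total regret of the leader})-12(S_*-\Lambda)+3\Lambda .
\end{equation}

\emph{Step 2: phases with $S\ge\rho$.} If $S\le n$, Definition~\ref{def:tunable} bounds the leader's regret in the phase by
\[
S+\Lambda+(n/S)^{k+1/2}W=S+\Lambda+\rho\,(\rho/S)^{k+1/2}\le3S .
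\]
If $S>n$, the regret is at most $n\le3S$. These phases contribute at most $6S_*$ in total. The negative term in \eqref{eq:profit} cancels this up to $O(\Lambda)$.

\emph{Step 3: phases with $S<\rho$.} Partition each such phase into its at most $\Lambda$ maximal dyadic blocks. Keep halving any block $I$ with $|I|\ge2$ that is of one of three kinds:
\[
\text{long: } |I|>K^{p-1};\qquad\text{rough: } |I|^{k+1/2}W_I>1;\qquad\text{winning.}
\]
On a final block of length one, the leader's regret is at most $1$. On any other final block, a fresh copy of $\cA(|I|)$ has regret at most $\Lambda+2$, and the leader loses less than $16\Lambda$ to that copy. So each final block costs at most $19\Lambda$. Over all these phases, the number of final blocks is at most $\Lambda^2$ plus the number of halvings.

It remains to count the halvings. Blocks of the same length are disjoint, also across phases. Hence there are at most $n/K^{p-1}\le K$ long blocks. The number of rough blocks is at most
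\[
\sum_{j\ge1}\min\{n2^{-j},\,2^{j(k+1/2)}W\}\le6\rho,
\]
as one sees by splitting the sum at $2^j=n/\rho$. The targets of these phases add up to at most $2\rho/\Lambda$, and $\omega\le\Lambda$. So Lemma~\ref{lem:wins} bounds the number of winning blocks by $4\rho\Lambda+9K\Lambda^3\zeta$.

These phases therefore contribute $O(\rho\Lambda^2+K\Lambda^4\zeta)$. Adding the three steps and multiplying by $\Gamma_1$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:forecast}]
Part (a) is Theorem~\ref{thm:main} with $H=2$ and $G^2=16B^2+4\sigma^2$.

For (b), run \ADA{} over \EGD{} on the losses $(x-y_t)^2$, with $H=2$ and $G=4B+2\sigma\sqrt{2\log(2n/\delta)}$. Assumption (A2) holds with probability at least $1-\delta$. Given the noise, the losses are fixed. So Theorem~\ref{thm:ada} shows that, with probability at least $1-2\delta$,
\[
\sum_t(x_t-\theta_t)^2-2\sum_t\epsilon_t(x_t-\theta_t)=\tilde O(R_n).
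\]
The exponential of $\sum_t\{\epsilon_t(x_t-\theta_t)/(2\sigma^2)-(x_t-\theta_t)^2/(8\sigma^2)\}$ is a supermartingale. Hence, with probability at least $1-\delta$,
\[
2\sum_t\epsilon_t(x_t-\theta_t)\le\tfrac12\sum_t(x_t-\theta_t)^2+4\sigma^2\log(1/\delta).
\]
The two displays give the claim.
\end{proof}

\section{Analysis of \EONS}
We use the scaled units of Section~\ref{sec:exp} and the polynomials $U_t$ of Appendix~\ref{app:main}. A bin of scale $\tau_0$ has regret at most $\tau_0\varepsilon_k\le4\kappa$. Now fix a bin $[s,e]$ of scale $\tau>\tau_0$. The policy has already completed a bin of scale $\tau/2$, so $s>\tau/2$. Let
\[
V=\sum_{j=s-\tau/2}^e\|\bs a_j\|,\qquad\Xi=\max_{\bs c\in\cC}\big\{L(\bs c)-\tfrac14Y(\bs c)^2\big\},
\]
where $L$ and $Y$ are taken at the end of the bin. Lemma~\ref{lem:ons} gives $\Xi\le\kappa$. Before the last round the maximum was at least $-7\kappa$. One round changes it by less than $1$, because $|\langle\bs\psi_t,\bs c^t-\bs c\rangle|\le1/4$. Thus $-8\kappa\le\Xi\le\kappa$.

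The lower bound on $\Xi$ is the purpose of alarm (ii). It makes the cost of a moving comparator linear in its variation.

\begin{lemma}[\textbf{linear growth}]\label{lem:linear}
For all $\bs c\in\cC$ and $v\ge0$, we have $L(\bs c)-\frac12(Y(\bs c)-v)_+^2\le\Xi+300\sqrt\kappa\,v$.
\end{lemma}
\begin{proof}
Write $Y=Y(\bs c)$. If $v\le\sqrt\kappa$, use $L(\bs c)\le\Xi+Y^2/4$ and $Y^2/4\le\frac12(Y-v)_+^2+\frac12v^2$.

Suppose $v>\sqrt\kappa$, and let $\bs c^\circ$ attain $\Xi$. By Lemma~\ref{lem:ons},
\[
-8\kappa+Y(\bs c^\circ)^2/4\le L(\bs c^\circ)\le\kappa+Y(\bs c^\circ)^2/8 .
\]
So $Y(\bs c^\circ)\le9\sqrt\kappa$ and $L(\bs c^\circ)\ge-8\kappa$. Put $\lambda=\sqrt\kappa/(\sqrt\kappa+Y)$ and $\bs c'=(1-\lambda)\bs c^\circ+\lambda\bs c$. Convexity gives $Y(\bs c')\le10\sqrt\kappa$, so Lemma~\ref{lem:ons} gives $L(\bs c')\le14\kappa$. Since $L$ is affine, $\lambda L(\bs c)\le22\kappa$, that is, $L(\bs c)\le22\kappa+22\sqrt\kappa\,Y$. Maximizing over $Y$,
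\[
L(\bs c)-\tfrac12(Y-v)_+^2\le264\kappa+22\sqrt\kappa\,v\le\Xi+272\kappa+22\sqrt\kappa\,v\le\Xi+300\sqrt\kappa\,v.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{alarms pay}]\label{lem:binexp}
There is a constant $c_k$, depending only on $k$, such that the regret in the bin is at most
\[4\kappa-8\kappa\,\mathbf 1\{\text{the bin ends in an alarm}\}+c_k\sqrt\kappa\,\tau^{k+1/2}V.\]
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to quadratics.} By Lemma 3 of \citet{hak07}, an $\alpha$-exp-concave loss satisfies $f(\bs x)-f(\bs u)\le y-\gamma y^2$ with $y=\langle\nabla f(\bs x),\bs x-\bs u\rangle$, whenever $\gamma\le\min\{\alpha/4,1/(16G\Delta)\}$. In the scaled units the right side is $y-y^2$.

For $t\le e$ we have $\|\bs w_t\|^2\le128m\kappa\tau$. So the bet contributes at most $\sqrt{2\kappa/\tau}\le1/8$ to $\|\bs z_t\|$, and $\|\bs z_t\|\le1/4$. Lemma~\ref{lem:deflect} gives
\[
\langle\bs g_t,\bs x_t-\bs\theta_t\rangle\le\langle\tilde{\bs g}_t,\bs z_t-\bs\theta_t\rangle\le1/2 .
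\]
Let $\hat{\bs c}^t$ be the coefficient vector of $U_t$ in the window $(s,\tau)$. The middle term equals $\varphi_t+\beta_t$, where
\[
\varphi_t=\langle\bs\psi_t,\bs c^t-\hat{\bs c}^t\rangle,\qquad\beta_t=-\frac{\langle\bs\psi_t,\bs w_t\rangle}{8m\tau}.
\]
The function $y-y^2$ increases on $(-\infty,1/2]$, and $(\varphi+\beta)^2\ge\varphi^2/2-\beta^2$. So the regret in the bin is at most
\[
\sum_t(\varphi_t-\varphi_t^2/2)+\sum_t(\beta_t+\beta_t^2).
\]

\emph{Step 2: the bet.} We have $\beta_t^2\le2\kappa/\tau$ and $\sum_t\beta_t=(\sum_t\|\bs\psi_t\|^2-\|\bs w_{e+1}\|^2)/(16m\tau)$. Hence
\begin{equation}\label{eq:bet}
\sum_t(\beta_t+\beta_t^2)\le3\kappa-8\kappa\,\mathbf 1\{\text{alarm (i)}\}.
\end{equation}

\emph{Step 3: the comparator.} For $s-\tau/2\le t<s$, Lemma~\ref{lem:comp} gives $\|U_e(t)\|\le\varepsilon_k+(2\tau)^kV$. Apply Lemma~\ref{lem:poly}(i) at the integers $s-\tau/2+i\tau/(2m)$, $0\le i\le k$. This gives
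\[
\|\hat{\bs c}^e\|\le m(4m)^k\big(\varepsilon_k+(2\tau)^kV\big).
\]
By the choice of $\varepsilon_k$, the first term is at most the radius of $\cC$. So the point $\bs c^*\in\cC$ nearest to $\hat{\bs c}^e$ satisfies $\|\hat{\bs c}^e-\bs c^*\|\lesssim\tau^kV$. Using Lemma~\ref{lem:comp} again,
\[
v:=\sqrt{m\tau}\Big(\|\hat{\bs c}^e-\bs c^*\|+\sum_{j=s+1}^e\|\hat{\bs c}^j-\hat{\bs c}^{j-1}\|\Big)\lesssim\tau^{k+1/2}V .
\]
Write $\varphi_t=\langle\bs\psi_t,\bs c^t-\bs c^*\rangle+\delta_t$ with $\delta_t=\langle\bs\psi_t,\bs c^*-\hat{\bs c}^t\rangle$. Then $|\delta_t|\le v/\sqrt\tau$, so $\sum_t\varphi_t^2\ge(Y(\bs c^*)-v)_+^2$. For all $j\le e+1$ we have $\|\bs w_j\|\le13\sqrt{m\kappa\tau}$. Summation by parts therefore gives
\[
\sum_t\delta_t=\langle\bs w_{e+1},\bs c^*-\hat{\bs c}^e\rangle+\sum_{j=s+1}^e\langle\bs w_j,\hat{\bs c}^j-\hat{\bs c}^{j-1}\rangle\le13\sqrt\kappa\,v .
\]
By Lemma~\ref{lem:linear}, $\sum_t(\varphi_t-\varphi_t^2/2)\le\Xi+313\sqrt\kappa\,v$. Finally, $\Xi\le\kappa-8\kappa\,\mathbf 1\{\text{alarm (ii)}\}$. Adding \eqref{eq:bet} proves the lemma.
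\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
At most $2n/\ell$ bins are completed at scale $\bar\tau$. Completions below $\bar\tau$ outnumber alarms by at most $\log_2\ell$, and at most one bin is unfinished. So the terms $\pm4\kappa$ add up to at most $4\kappa(2n/\ell+\log_2\ell+1)$.

Two bins of the same scale $\tau$ start at least $\tau/2$ rounds apart. Indeed, either the first is completed, or the scale drops and a bin of scale $\tau/2$ must be completed before scale $\tau$ is used again. Hence each $\bs a_j$ enters $V$ for at most three bins of each scale. Summing a geometric series over the scales in $(\tau_0,\ell]$ bounds the remaining terms by a constant times $\sqrt\kappa\,\ell^{k+1/2}\|D^{k+1}\bs\theta_{1:n}\|_1$. Undo the scaling and use $1/\gamma\lesssim1/\alpha+G\Delta$.
\end{proof}

\section{Technical Lemmas}\label{app:tech}
For a scalar polynomial in $u$, call the sum of the absolute values of its coefficients its \emph{size}. Size is submultiplicative, and it bounds the absolute value of the polynomial on $[-1,1]$.

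\begin{lemma}\label{lem:poly}
Let $\tau$ be a positive multiple of $m$, let $q$ have coefficients $\bs c$ in the window $(s,\tau)$, and let $s'\in[s,s+\tau]$.
\begin{enumerate}
\item[(i)] If $t_0,\dots,t_k\in[s-\tau,s+\tau]$ are at least $\tau/(2m)$ apart, then $\|\bs c\|\le(4m)^k\sum_i\|q(t_i)\|$.
\item[(ii)] $\|q\|_{s',\tau/b}\le\frac14\|q\|_{s,\tau}$.
\item[(iii)] If $0<\tau'\le b\tau$, then $\|q\|_{s',\tau'}^2\le\frac14\sum_{t=s}^{s+\tau-1}\|q(t)\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), each Lagrange basis polynomial is a product of $k$ factors of size at most $4m$.

Changing to the window $(s',\tau')$ substitutes $u=\bar u+(\tau'/\tau)u'$ with $\bar u\in[0,1]$. Each $u^j$ then has size at most $(1+\tau'/\tau)^k$ as a polynomial in $u'$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:window}
\|q\|_{s',\tau'}^2\le m\frac{\tau'}\tau\Big(1+\frac{\tau'}\tau\Big)^{2k}\|q\|_{s,\tau}^2 .
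\end{equation}
For $\tau'=\tau/b$ the factor is at most $e^{1/16}/32\le1/16$. This proves (ii).

For (iii), split $\{s,\dots,s+\tau-1\}$ into $\tau/m$ progressions, each with $m$ points and step $\tau/m$. Apply (i) and the Cauchy--Schwarz inequality to each progression, and add. This gives $\tau\|\bs c\|^2\le(4m)^{2m}\sum_t\|q(t)\|^2$. Now use \eqref{eq:window} and
\[
4mb(1+b)^{2k}(4m)^{2m}\le(33m)^{2m}(4m)^{2m}\le\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:comp}
For $1\le j\le n$ we have $U_j-U_{j-1}=\bs a_j\pi_j$, where $\pi_j(t)=\prod_{i=1}^k(t-j+i)/i$. Consequently, for $1\le t\le e\le n$,
\[U_e(t)-\bs\theta_t=\sum_{j=t+1}^e\bs a_j\pi_j(t).\]
If $s+k-\tau\le j\le s+\tau$, then $\pi_j$ has size at most $(2\tau)^k$ in the window $(s,\tau)$.
\end{lemma}
\begin{proof}
For $j\le m$ both sides of the first identity vanish. For $j>m$, the polynomials $U_j$ and $U_{j-1}$ agree at $j-k,\dots,j-1$, which are the roots of $\pi_j$. The $m^{th}$ difference annihilates $U_{j-1}$, which matches $\bs\theta$ at $j-m,\dots,j-1$. So $U_j(j)-U_{j-1}(j)=\bs a_j$, while $\pi_j(j)=1$. This proves the first identity, and the second follows by summing it. Finally, each factor $t-j+i=\tau u+(s-j+i)$ has size at most $2\tau$.
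\end{proof}

\end{document}
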